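# Premature Convergence and Rates of Convergence of Large Particle Swarms: A Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle swarm that settles at a point need not have found a minimizer. Yuan and Yin, who analyzed the small-stepsize form of particle swarm optimization (PSO) by stochastic approximation, asked when it has. We study this question for the social-only form of their algorithm, with the exact global best, light damping, a fixed small stepsize, and any sufficiently large number of particles. For smooth strongly convex costs, the answer changes between dimensions two and three. In dimensions one and two, convergence to a non-optimal point has probability zero. In every higher dimension it has positive probability, however large the swarm, whenever the Hessian at the minimizer is not diagonal. On the event that we construct, the swarm performs coordinate descent in two coordinates, in phases of geometrically increasing length, and never optimizes the others. Its rate of convergence there is only polynomial, even in the plane.

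## I. Introduction

Particle swarm optimization, due to Kennedy and Eberhart [1], minimizes a function by moving a population of points that are attracted to the best positions found so far. The attraction is multiplied by an independent random factor in each coordinate. There is no other noise, so the swarm explores only as far as its current spread allows. It may therefore come to rest at a point that is not even a local minimizer. This is called premature convergence.

Yuan and Yin [2] wrote PSO as a stochastic approximation algorithm with stepsize $\varepsilon$, and obtained an ordinary differential equation limit and a diffusion limit. In their model the best positions are continuous functions of the current state and a noise, so the cost function does not enter the analysis explicitly. They reported that the equilibrium was optimal in experiments with unimodal costs of low dimension, and left the conditions for this open.

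Several partial answers are known for the algorithm with exact memory. Schmitt and Wanka [3] proved that, for suitable parameters, it finds a local minimizer in dimension one. In higher dimensions they added forced moves. Van den Bergh and Engelbrecht [4] exhibited degenerate stagnating states, and Lehre and Witt [5] proved premature convergence for one and two particles.

The closest work is [6], [7]. Schmitt and Wanka [6] observed experimentally that a coordinate with a large spread can mask the others. Raß, Schmitt, and Wanka [7] derived stagnation of swarms with too few particles from hypotheses on these spreads, which they supported by experiments. The idea of comparing spreads coordinate by coordinate comes from these papers. The convergence theorems of [8]–[10] concern regularized mean-field models. The limit theorem of [11] retains the exact best positions, but adds Brownian noise and omits inertia.

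In this paper we show that premature convergence is not confined to small swarms, and we find the dimension in which it begins for large ones. We treat the algorithm of [2] with cognitive coefficient $c_1=0$, which is the social-only swarm of [12], [13]. Nothing is assumed about the behavior of the global best. To our knowledge, there is no earlier proof that excludes premature convergence in the plane without added noise, or that establishes it for arbitrarily large swarms that are free of it in lower dimensions.

The mechanism is as follows. While the swarm refines coordinate 1, the selection of the global best ignores the other coordinates, and their spreads shrink. Eventually coordinate 2 becomes relevant, and its spread has to grow back. This takes time, during which coordinate 1 shrinks further than coordinate 2 did. The two coordinates thus alternate in longer and longer phases. Coordinate 3 has been shrinking since the start, and its turn never comes.

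Section II gives the setup. Section III proves the dichotomy, and Section IV derives the rate of convergence. Section V contains an example, and Section VI lists what remains open.

## II. Formulation

Let $F:\mathbb R^D\to\mathbb R$ be the cost. For particle $i\le N$ and coordinate $d\le D$, the algorithm is

$$
\begin{aligned}
v^{i,d}_{n+1}&=v^{i,d}_n+\varepsilon\big[\kappa_1v^{i,d}_n+\chi c_2r^{i,d}_n(G^d_n-X^{i,d}_n)\big],\\
X^{i,d}_{n+1}&=X^{i,d}_n+\varepsilon\big[\kappa_2v^{i,d}_n+\chi c_2r^{i,d}_n(G^d_n-X^{i,d}_n)\big].
\end{aligned}\tag{1}
$$

Here $G_0$ is the best initial position, and $G_{n+1}$ is the best of $G_n,X^1_{n+1},\dots,X^N_{n+1}$, with ties resolved in this order. We take $\kappa_1<0<\kappa_2$ and rescale $\varepsilon$ so that $\kappa_1=-1$. Put $\sigma=\chi c_2/2$ and $\omega=\sqrt{\sigma\kappa_2}$. We use the following assumptions.

- **(A1)** $F\in C^2$ and $\mu\,\mathrm{Id}\le\nabla^2F\le\mathrm{Id}$ for some $\mu>0$. The minimizer is $x^*$.
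- **(A2)** $0<\sigma\le1/2$, $\omega\ge\omega_0$, and $0<\varepsilon\le\varepsilon_0(\omega)$. The absolute constant $\omega_0\ge100$ and the number $\varepsilon_0(\omega)>0$ are fixed by the proofs.
- **(A3)** The $r^{i,d}_n$ are independent, uniform on $[0,1]$, and independent of the initial state. In each coordinate the initial positions are distinct.

**Remark 1.** The upper bound in (A1) is a normalization, since (1) only compares values of $F$. The inertia-weight update $v_{n+1}=wv_n+cr_n(G_n-X_n)$, $X_{n+1}=X_n+v_{n+1}$ is the case $w=1-\varepsilon=\varepsilon\kappa_2$. It satisfies (A2) when $c=2\omega^2(1-w)^2/w$ with $\omega\ge\omega_0$ and $w$ close enough to 1.

We condition on the initial state, and $\mathcal F_n$ is the natural filtration. The proofs use a small number $\eta$ and a large number $T$. Parameters are chosen in the order $\omega,\eta,\varepsilon,T,N$. Constants implied by $O(\cdot)$, and $c_\omega>0$, depend only on $\omega$. Generic positive constants $C,c$ may also depend on $\eta,\varepsilon,\sigma,\mu,D$, but not on $T$ or $N$. A generic $K$ may depend on all of these and on $F$.

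Fix a coordinate and drop its superscript. Put $y=X-G$, $u=\kappa_2v/\omega$, $\zeta=(y,u)^\top$, and $\rho=2r$. Then

$$
\zeta_{n+1}=M(\rho_n)\zeta_n-\binom{G_{n+1}-G_n}{0},\qquad
M(\rho)=\mathrm{Id}+\varepsilon\begin{pmatrix}-\sigma\rho&\omega\\-\omega\rho&-1\end{pmatrix}.\tag{2}
$$

Define
$$\lambda=\frac{1+\sigma}2\in\Big(\frac12,\frac34\Big],\qquad \lambda_*=\lambda-\frac1{8\omega},\qquad \nu=\frac{1-\sigma}2,\qquad \Omega=\sqrt{\omega^2-\nu^2}.$$
Writing $\varrho e^{\mathrm i\varphi}=1-\varepsilon\lambda+\mathrm i\varepsilon\Omega$, we have $\varrho=e^{-\lambda\varepsilon+O(\varepsilon^2)}$ and

$$
M(1)^m=\varrho^m\Big[\cos(m\varphi)\,\mathrm{Id}+\frac{\sin(m\varphi)}{\Omega}\begin{pmatrix}\nu&\omega\\-\omega&-\nu\end{pmatrix}\Big].\tag{3}
$$

The norm $\|\zeta\|^2=y^2+u^2+2\nu yu/\omega$ satisfies $\|M(1)\zeta\|=\varrho\|\zeta\|$.

Let $\Gamma_d(n)=|\partial_dF(G_n)|$. The *spread* $s_d(n)$ is the larger of $\max_i|u^{i,d}_n|$ and the diameter of $\{G^d_n,X^{1,d}_n,\dots,X^{N,d}_n\}$. Put $s=\max_ds_d$. Since $X-\varepsilon\sigma\rho y$ lies between $X$ and $G$,

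$$
s_d(n+1)\le e^{2\omega\varepsilon}s_d(n),\qquad |X^{i,d}_{n+1}-G^d_n|\le2s_d(n).\tag{4}
$$

The same holds for the spread of any set of particles containing all those that update $G$.

Let $k=\lceil\varepsilon^{-2}\rceil$, and let $Y_d(n)$ be the $k$th smallest of the numbers $|y^{i,d}_n|$. Finally, put $U_d(0)=\overline U_d(0)=s_d(0)$ and
$$U_d(n+1)=\max\{e^{-(\lambda+\eta)\varepsilon}U_d(n),\,|G^d_{n+1}-G^d_n|\}.$$
Define $\overline U_d$ in the same way with $\lambda-\eta$ in place of $\lambda+\eta$. Both are bounded, because $G_n$ stays in a sublevel set of $F$. From the definitions,

$$
U_d\le\overline U_d\le e^{2\eta\varepsilon n}U_d,\qquad
\overline U_d^{\,3/2}\le U_d\,\sup_m\overline U_d(m)^{1/2}.\tag{5}
$$

## III. Convergence

**Theorem 2.** *Assume (A1)–(A3). There is an $N_0=N_0(\sigma,\omega,\varepsilon,\mu,D)$ such that the following hold for every $N\ge N_0$.*

*(i) If $D\le2$, the probability that $G_n$ converges to a point other than $x^*$ is zero.*

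*(ii) Let $D\ge3$, and suppose that $\nabla^2F(x^*)$ is not diagonal. For every $\delta>0$ there is a nonempty open set of initial states from each of which, with probability at least $1-\delta$, $G_n$ converges to a point other than $x^*$. This set may be taken to be the product of an open set of positions arbitrarily close to $x^*$ and a neighborhood of the zero velocities.*

We first bound the spreads from above and below. We then show what a large swarm achieves in a block of time, and that one coordinate can take over the selection. The theorem is proved in Subsection E.

### A. Ignored Coordinates

Fix $d$. At step $n\to n+1$, let $\widetilde F_i$ be the value of $F$ at $X^i_{n+1}$ with its $d$th entry replaced by $G^d_n$. The $k$ particles with the smallest $\widetilde F_i$, with ties resolved by index, are *listed*. The step *ignores* $d$ if $G$ is retained or is taken from a listed particle.

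Put $I_a=\Gamma_aY_a$ if $s\le\Gamma_a/(4D)$, and $I_a=Y_a^2$ otherwise. In both cases $I_a\ge Y_a^2$.

**Lemma 3.** *(a) Let $\lambda_1=\lambda-1/(10\omega)$. Suppose that $\rho\equiv1$ in coordinate $d$, and that at each step $G$ is retained or taken from an arbitrary particle. Then $s_d(n)\le O(1+\varepsilon n)e^{-\lambda_1\varepsilon n}s_d(0)$.*

*(b) For $n\le n'$ and $x\ge0$,*
$$P\big(d\text{ is ignored from }n\text{ to }n',\ s_d(n')>e^{x-\lambda_*\varepsilon(n'-n)}s_d(n)\,\big|\,\mathcal F_n\big)\le Ke^{-x/K}.$$

*(c) For $a\ne d$, the conditional probability that step $n\to n+1$ does not ignore $d$ is at most $K[(\Gamma_d+s)s_d/I_a]^{1/2}$, evaluated at $n$.*

**Proof.** (a) In (3), the factor $|\cos m\varphi-(\nu/\Omega)\sin m\varphi|$ is at most 1 if $m\varphi\le\pi/2$, and is always at most $\omega/\Omega$. Since $\varphi=\varepsilon\Omega+O(\varepsilon^2)$ and $\Omega\log(\omega/\Omega)\le1/(8\Omega)$, it is at most $e^{\varepsilon m/(11\omega)}$. Hence
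$$|(M(1)^m)_{22}|\le e^{-\lambda_1\varepsilon m},\qquad |(M(1)^m)_{21}|\le O(\varepsilon m)e^{-\lambda_1\varepsilon m}.$$
Differences between particles evolve by $M(1)$. Thus $|y^i_n|\le O(1)e^{-\lambda_1\varepsilon n}s_d(0)$ at time 0 and whenever $G$ has just been updated. Over the $m$ steps to the next update, $e^{\lambda_1\varepsilon n}|u^i_n|$ therefore increases by at most $O(\varepsilon m)s_d(0)$. Sum these increments, and apply (3) after the last update.

(b) Divide time after $n$ into windows of $n_1=\lceil T_1/\varepsilon\rceil$ steps. Choose $T_1=T_1(\omega)$ so that the factor in (a) at time $n_1$ is at most $\frac18e^{-\lambda_*\varepsilon n_1}$. Within a window, count steps from 0 and put
$$B(j)=\max_{l\le j}|G^d_l-G^d_0|,\qquad \psi_j=(G^d_j-G^d_0)/B(j),$$
with $0/0=0$. Call a particle *typical* in the window if all partial sums of $\varepsilon(\rho_j-1)$ and of $\varepsilon(\rho_j-1)\psi_j$ have modulus at most $\tau$.

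Consider a set of typical particles that contains all those updating $G$ in the window. Let $s^\circ$ be its initial spread. By (4), their positions and $B(\cdot)$ have total variation $O(s^\circ)$. Since $y_j=(X_j-G_0)-B(j)\psi_j$, summation by parts bounds the partial sums of $\varepsilon(\rho_j-1)y_j$ by $O(\tau s^\circ)$.

Compare with the system that has $\rho\equiv1$ and takes $G$ from the same particles at the same times. The error in $G$ is a past error in a position. Gronwall's inequality thus bounds all errors by $O(\tau s^\circ)$. For small $\tau=\tau(\omega)$, the maximum of $|\zeta|_\infty$ over the set is therefore multiplied by at most $\frac12e^{-\lambda_*\varepsilon n_1}$. Without typicality it is multiplied by $O(1)$.

We may replace the algorithm by the one in which only listed particles can update $G$, since the two agree while $d$ is ignored. Let there be $l$ complete windows before $n'$. Let $\mathcal L_w$ be the set of particles listed in window $w$, ranked by first listing, so that $|\mathcal L_w|\le kn_1$.

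Fix a particle $i_l$. For $w=l-1,\dots,0$, let $i_w$ be a member of $\mathcal L_w\cup\{i_{w+1}\}$ with the largest $|\zeta|_\infty$ at the start of window $w$. Call $w$ *costly* if this set has a member that is not typical in $w$, and designate one such member. By the preceding bounds, the event in (b) requires at least $c_\omega(l+x)-O(1)$ costly windows for some $i_l$.

Encode, for each $w$, the rank of $i_w$, whether $w$ is costly, and the rank of its designated particle. Use rank 0 for a particle outside $\mathcal L_w$. There are at most $(kn_1+2)^{2l}$ codes.

Condition on the noise in the other coordinates, and expose the noise in coordinate $d$ as follows. When a particle is listed, expose its variables up to the current step, in chronological order. At the end of window $w$, do the same for all of $\mathcal L_w$. Finally do so for $i_l$. This suffices to run the restricted algorithm. The variables are independent and uniform in their order of exposure, and $\psi_j$ is known when $\rho_j$ is exposed.

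Given the code, the designated particle of $w$ is identified before any of its variables in window $w$ is exposed. This is clear if its rank is positive. If its rank is 0, it equals $i_{w'}$, where $w'>w$ is the first window in which $i_{w'}$ has positive rank, or $w'=l$. It is then unlisted in windows $w,\dots,w'-1$.

We may consequently multiply the stopped Hoeffding supermartingales of the designated particles. A code with $l'$ costly windows has probability at most
$$\big(4e^{-\tau^2/(2\varepsilon^2n_1)}\big)^{l'}\le e^{-c_\omega l'/\varepsilon}.$$
Since $\log(kn_1)=O(\log(1/\varepsilon))$, summing over codes and over $i_l$ proves (b) for small $\varepsilon$.

(c) We have $|F(X^i_{n+1})-\widetilde F_i|\le\delta:=C(\Gamma_d+s)s_d$. If an unlisted particle $i'$ is selected, then $|\widetilde F_i-\widetilde F_{i'}|\le2\delta$ for every listed $i$. At least one listed $i$ has $|y^{i,a}_n|\ge Y_a$.

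Fix a pair $i\ne i'$ with $|y^{i,a}_n|\ge Y_a$, and condition on all variables of the step except $\rho^{i,a}_n$. Then $X^{i,a}_{n+1}$ is uniform on an interval of length at least $2\varepsilon\sigma Y_a$. By strong convexity, the values giving $|\widetilde F_i-\widetilde F_{i'}|\le2\delta$ have measure at most $C\sqrt\delta$. If $s\le\Gamma_a/(4D)$, the derivative has modulus at least $\Gamma_a/2$ on the interval, and the measure is at most $C\delta/\Gamma_a$. Sum over the pairs. ∎

### B. The Spread Follows the Jumps of the Global Best

**Lemma 4.** *For each $d$ there is an adapted process $W_d\ge1$ with the following properties.*

*(a) $E[W_d(n+m)\mid\mathcal F_n]\le Ce^{-cm}W_d(n)+C$, and $W_d(0)\le Cs_d(0)/Y_d(0)$.*

*(b) $s_d\le KW_d\overline U_d$ and $U_d\le KW_d^4Y_d$.*

*(c) For each $A$ there is an $A'$, independent of $T$ and of $N\ge32k$, such that if $W_d\le A$, at least $7N/8$ particles satisfy $|y^{i,d}|\ge U_d/A'$ and $|\zeta^{i,d}|\le A'\overline U_d$.*

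*These assertions do not depend on the law of the noise in the other coordinates.*

**Proof.** For a set $Q$ of $k$ particles, let $Y_Q=\max_{i\in Q}|y^i|$ and $V_Q^2=\sum_{i\in Q}\|\zeta^i-\bar\zeta\|^2$, where $\bar\zeta$ is the mean over $Q$. Primes denote values one step later, and expectations are conditional on the present.

For $i\ne j$, the difference $(X^i-X^j)'$ is affine in $(\rho^i,\rho^j)$, with maximum modulus at least $c(|y^i|+|y^j|+|u^i-u^j|)$. An affine function of two uniform variables is below $t$ times its maximum modulus with probability at most $Ct$. A suitable pair in $Q$ thus gives

$$
E\Big[\Big(\frac{V_Q+Y_Q}{\min(V_Q',Y_Q')}\Big)^{1/4}\Big]\le C.\tag{6}
$$

We also need the sharper estimate

$$
E[(V_Q/V_Q')^{1/4}]\le e^{(\lambda+\eta/2)\varepsilon/4}.\tag{7}
$$

In the product norm induced by $\|\cdot\|$, we have $V_Q'=\|\mathbf m+\boldsymbol\xi\|$. Here $\|\mathbf m\|=\varrho V_Q$, and $\boldsymbol\xi$ is obtained by centering the vectors $-\varepsilon(\rho^i-1)y^i(\sigma,\omega)^\top$. Hence $V_Q'\ge\|\mathbf m\|\,|1+H|$, where $H=\langle\mathbf m,\boldsymbol\xi\rangle/\|\mathbf m\|^2$.

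A sum of independent centered uniform variables is symmetric and unimodal, and so is a mixture of centered uniform variables [14, Ch. 1]. Integrating over each component of the mixture gives
$$E|1+H|^{-1/2}=O(1),\qquad E|1+H|^{-1/4}\le1+O(EH^2).$$
If $Y_Q\le\varepsilon^{-1/3}V_Q$, then $EH^2=O(\varepsilon^{4/3})$, and (7) follows.

Otherwise $|y^i|\ge Y_Q/2$ for all $i\in Q$. By Hoeffding's inequality, outside an event of probability $O(e^{-c_\omega/\sqrt\varepsilon})$,
$$\|\boldsymbol\xi\|^2\ge c_\omega k\varepsilon^2Y_Q^2,\qquad |\langle\mathbf m,\boldsymbol\xi\rangle|\le\varepsilon^{3/4}Y_Q\|\mathbf m\|.$$
The squared cosine of the angle between $\mathbf m$ and $\boldsymbol\xi$ is then $O(\varepsilon^{3/2})$, so $V_Q'\ge(1-O(\varepsilon^{3/2}))\|\mathbf m\|$. The Cauchy–Schwarz inequality handles the exceptional event. This proves (7).

Put $\widehat Y_Q(-1)=0$, $\widehat Y_Q(0)=s_d(0)$, and, for $n\ge1$,
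$$\widehat Y_Q(n)=\max\{e^{-(\lambda+\eta)\varepsilon}\widehat Y_Q(n-1),\,Y_Q(n)\}.$$
Since $\lambda+\eta<1$, the second row of (2) gives $|u^i_n|\le C\widehat Y_Q(n)$ for $i\in Q$. The first row then gives $|G_n-G_{n-1}|\le C\widehat Y_Q(n)$. Thus $U_d\le C\widehat Y_Q$. Define
$$a_Q(n)=\Big(\frac{\widehat Y_Q(n-1)}{V_Q(n)}\Big)^{1/4},\qquad b_Q(n)=\Big(\frac{\widehat Y_Q(n)}{Y_Q(n)}\Big)^{1/4}.$$
For $n\ge1$, (6) and (7) give $Ea_Q'\le e^{-\eta\varepsilon/8}a_Q+C$ and $Eb_Q'\le C(1+a_Q)$. For $n=0$, both expectations are at most $Cb_Q$.

Moreover, $E\|M(\rho)\zeta\|^2\le(\varrho^2+O(\varepsilon^2))\|\zeta\|^2$. Hence
$$E[\|\zeta'\|/\overline U_d']\le e^{-\eta\varepsilon/2}\|\zeta\|/\overline U_d+1.$$
Let $W_d$ be 1, plus the average of $\|\zeta^i\|/\overline U_d$ over $i$, plus the average of $a_Q+b_Q$ over $Q$. Parts (a) and (b) follow. Part (c) follows from Markov's inequality, since any $N/16$ particles contain at least a fraction $32^{-k}$ of the sets $Q$. ∎

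### C. A Large Swarm over One Block

**Lemma 5.** *In one coordinate, prescribe a path $G_0,\dots,G_n$ with $|G_j-G_0|\le B$. Let a particle start from $\zeta=(y,u)^\top$, and put $R=B+|\zeta|$. The values of $X_n-G_0$ attainable with controls $\rho_j\in[0,2]$ form a compact interval $\mathcal R$.*

*(a) With $\rho\equiv1$, $|\zeta_j|\le CR$ for all $j\le n$.*

*(b) There is a constant $C_1$ with the following property. If $\varepsilon n\ge C_1$, and either $B\le e^{40\varepsilon n}|y|$ or $R\ge C_1B$, then $\mathcal R\supset[-e^{\varepsilon n}R,\,e^{\varepsilon n}R]$.*

*(c) With independent uniform controls, any given point of $\mathcal R$ is hit within $\tau R$ with probability at least $q(n,\tau)>0$.*

**Proof.** The endpoint is Lipschitz in the controls, with constant $C(n)R$. This gives the interval property and (c). Part (a) follows from (2) and (3).

For (b), write a nonzero vector as $z=|z|(\cos\alpha,\sin\alpha)^\top$ and apply $M(\rho)$ with $\rho=1-\frac12\operatorname{sign}\sin2\alpha$. Then $\log|z|$ increases by at least
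$$\varepsilon(\omega|\sin2\alpha|/4-1)-O(\varepsilon^2),$$
while $\alpha$ decreases by an amount between $\varepsilon\omega/3$ and $2\varepsilon\omega$. The average of $|\sin2\alpha|$ over each revolution is thus at least an absolute constant. For large $\omega_0$, every $z$ therefore has controls that multiply its length by at least $ce^{42\varepsilon m}$ in $m$ steps.

Next, a constant control $\rho$ rotates $z$ by less than $\pi$ when $\rho=0$. It rotates $z$ by more than $3\pi$ in $n_2=O(1/\varepsilon)$ steps when $\rho=1$. By continuity, $M(\rho)^{n_2}z$ can be given any direction, and its length is at least $c|z|$.

The first row of (2), with $\rho_0=1$, gives $R\le C(|y_0|+|y_1|+B)$. Under either hypothesis, $|y_j|\ge ce^{-40\varepsilon n}R$ for some $j\in\{0,1\}$. The choices $\rho_j=0$ and $\rho_j=2$ produce states differing by at least $c|y_j|$. Under common subsequent controls, their difference evolves by the matrices $M(\rho)$, whatever the path $G$. Amplify this difference. One of the two trajectories then has $|\zeta_{n-n_2}|\ge ce^{2\varepsilon n}R$.

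In the last $n_2$ steps, turn this vector toward either end of the position axis. The path contributes at most $CB$ during these steps, and (b) follows. ∎

A *block* consists of $n_T$ consecutive steps, and its duration is $T=\varepsilon n_T$. Put $\theta=e^{-10\omega T}$. Within a block we count steps from 0. Unprimed quantities now refer to its start and primed ones to its end. Let
$$B_d(m)=\max_{j\le m}|G^d_j-G^d_0|,\qquad R^i_d(m)=B_d(m)+|\zeta^{i,d}_0|.$$
Let $\mathcal R^i_d(m)$ be the interval of Lemma 5 for particle $i$ and the actual path of $G^d$. We omit $m$ when $m=n_T$.

Let $\mathcal P$ be a set of at least $N/2$ particles, chosen at the start of the block. The block is *rich* if for every $m\le n_T$ there is an $i\in\mathcal P$ such that

$$
F(G_m)\le\max\{F(G_0+\xi+e):|e_d|\le\theta R^i_d(m)\text{ for all }d\}\quad\text{for all }\xi\in\prod_d\mathcal R^i_d(m).\tag{8}
$$

Given $A$, call a particle *regular in $d$* if it satisfies the inequalities of Lemma 4(c). Let $\mathcal D$ be a set of one or two coordinates. A block is *good for $\mathcal D$* if $W_d\le A$ at both ends for all $d\in\mathcal D$, and it is rich with $\mathcal P$ the set of particles regular in all $d\in\mathcal D$. Otherwise it is *bad*.

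**Lemma 6.** *(a) The conditional probability that a block is rich tends to 1 as $N\to\infty$, uniformly in the starting state. This remains true, uniformly in $\tau\le\tau_0(T)$, if all $\rho^{i,d}$ with $d\ne b$ are conditioned to lie within $\tau$ of 1, provided that in (8) the $\xi_d$ with $d\ne b$ are restricted to the values given by $\rho\equiv1$.*

*(b) There is an $A$, independent of $T$ and $N$, such that the following holds for large $T$ and then large $N$. Among $l$ consecutive blocks starting at $n$, the bad ones have total duration exceeding $\eta Tl/2+x$ with conditional probability at most $Ke^{-x/K}\max_{d\in\mathcal D}W_d(n)$.*

**Proof.** (a) We use a union bound of the kind used in sample compression [15]. Fix $m$ and a set $Q$ of at most $n_T$ particles. Run the algorithm allowing only $Q$ to update $G$. Given the noise of $Q$, the other particles are independent. By Lemma 5(c), each has probability at least $q^D$ of landing, at step $m$, in the box that minimizes the right side of (8).

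The probability that all of $\mathcal P\setminus Q$ fail, for some $m$ and $Q$, is at most
$$n_T(N+1)^{n_T}(1-q^D)^{N/2-n_T}.$$
When $Q$ is the set of particles that actually update $G$, the restricted and actual runs coincide, and $F(G_m)\le F(X^i_m)$. In the conditioned version, the coordinates $d\ne b$ are within tolerance automatically.

(b) Put $\delta=\eta/20$. For large $T$, Lemma 4 gives $EW_d'\le\delta W_d+C_2$, with $C_2$ independent of $T$ and $N$. Set $A=10C_2/\delta$. Over a block, the conditional mean of $W_d+C_2/\delta$ is multiplied by at most $1+\delta$, and by at most $1/2$ if $W_d>A$.

If $l'$ counts the blocks starting with $W_d>A$, then $2^{l'}(1+\delta)^{-l}(W_d+C_2/\delta)$ is a supermartingale. Hence
$$P(l'>2\delta l+x)\le CW_d(n)2^{-x}.$$
For large $N$, each block fails to be rich with conditional probability at most $\delta$, so the same bound holds for the number of such failures. Add the counts for both ends, both coordinates, and richness. ∎

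For a stopping time $n$ and $x\ge0$, put $\beta_j=x+\eta\varepsilon(j-n)$. Let $\mathcal E(n,\mathcal D,x)$ be the event that the following hold for all $j\ge n$.

- **(E1)** $W_d(j)\le e^{\beta_j}$ for $d\in\mathcal D$.
- **(E2)** The bad blocks completed between $n$ and $j$ have total duration at most $\beta_j$.
- **(E3)** If $d$ is ignored from $j'\ge n$ to $j$, then $s_d(j)\le e^{\beta_j-\lambda_*\varepsilon(j-j')}s_d(j')$.
- **(E4)** Step $j\to j+1$ ignores $d$ whenever $(\Gamma_d+s)s_d\le e^{-\beta_j}I_a$ for some $a\ne d$.

Lemmas 3, 4, and 6 give the summable bound

$$
P(\text{one of (E1)–(E4) fails at }j\mid\mathcal F_n)\le Ke^{-\beta_j/K}\max_{d\in\mathcal D}W_d(n).\tag{9}
$$

The rest of this subsection is deterministic. Put $Z_{\mathcal D}=\sum_{d\notin\mathcal D}(\Gamma_d+s_d)s_d$. For large $T$, the definitions and (4) give

$$
\max(U_d,B_d)\le e^TU_d',\qquad(\Gamma_d+R^i_d)R^i_d\le e^{5\omega T}(\Gamma_d+s_d)s_d.\tag{10}
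$$

If $F(G_0+\xi)\le F(G_0)$, then $\mu|\xi|^2/2\le\sum_d\Gamma_d|\xi_d|$. Thus, for any $a$,

$$
|\xi|^2\le C\Big(\Gamma_a^2+\sum_{d\ne a}\Gamma_d|\xi_d|\Big).\tag{11}
$$

Convexity gives $F(G')\ge F(G_0)-\sum_d\Gamma_dB_d$. Combining this with (8) and (A1), in a rich block some particle of $\mathcal P$ satisfies

$$
\sum_d\big[\xi_d\partial_dF(G_0)+\xi_d^2+\theta\Gamma_dR_d+\theta^2R_d^2+\Gamma_dB_d\big]\ge0\quad\text{for all }\xi_d\in\mathcal R_d.\tag{12}
$$

We use two choices of $\xi_d$. The control $\rho\equiv1$ makes the $d$th term at most $C(\Gamma_d+R_d)R_d$. A *descent step* $\xi_d=-z\operatorname{sign}\partial_dF(G_0)$, of length $z\in[\sqrt\theta R_d,\Gamma_d/4]$, makes it at most $\Gamma_dB_d-\Gamma_dz/2$.

**Lemma 7.** *(a) Let the block be good for a set containing $\mathcal D$, and put $J_0=\sum_{d\in\mathcal D}\Gamma_dU_d$. Suppose that $Z_{\mathcal D}\le e^{2T}\theta J_0$, and that $J_0\le e^{-12T}\Gamma_d^2$ and $\overline U_d\le e^{2T}\Gamma_d$ for $d\in\mathcal D$. Then $\sum_{d\in\mathcal D}\Gamma_dU_d'\ge e^{9T}J_0$.*

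*(b) Let the block be rich in either sense of Lemma 6(a), with all of $\mathcal P$ regular in $b$. Suppose that $\Gamma_b\in[\Gamma/2,2\Gamma]$ and $\overline U_b\le\theta\Gamma$ for some $\Gamma>0$, and that every particle of $\mathcal P$ satisfies*
$$\sum_{d\ne b}(\Gamma_d+R_d)R_d\le e^{34T}\Gamma U_b+e^{T/2}\Gamma B_b.$$
*Then $U_b'\ge e^{33T}U_b$.*

**Proof.** (a) If the conclusion fails, (10) gives $\sum_{\mathcal D}\Gamma_dB_d<e^{10T}J_0$. Then $B_d\le e^{-2T}\Gamma_d$ and $\sqrt\theta R_d\le\Gamma_d/4$ for $d\in\mathcal D$.

Choose $d\in\mathcal D$ with $\Gamma_dU_d\ge J_0/2$. Lemma 5(b), with $B=2e^{10T}U_d$, provides a descent step of length $\max(e^{11T}U_d,\sqrt\theta R_d)$. Its term in (12) is at most $(e^{10T}-e^{11T}/4)J_0$.

In the other coordinate of $\mathcal D$, if there is one, use a descent step of length $\sqrt\theta R_d$ when $R_d\ge C_1B_d$, and $\rho\equiv1$ otherwise. Its term is at most $Ce^{10T}J_0$. Outside $\mathcal D$ use $\rho\equiv1$, which costs at most $J_0$ by (10). The sum is negative, contradicting (12).

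(b) If the conclusion fails, then $B_b\le e^{34T}U_b$. Lemma 5(b) provides a descent step of length $\max(e^{35T}U_b,\sqrt\theta R_b)$. With $\rho\equiv1$ in the other coordinates, the sum in (12) is at most $(Ce^{34.5T}-e^{35T}/4)\Gamma U_b<0$. ∎

We now introduce a Lyapunov function for the optimization of coordinate $a$ in the presence of coordinate $b$. For a constant $\Gamma>0$, put
$$L=\Gamma U_b,\qquad S^2=\Gamma_a^2+\overline U_a^2+L,\qquad J=L+SU_a,\qquad\Phi=S^4/J.$$
We allow $b$ to be *absent*. In that case $L=0$ and $\mathcal D=\{a\}$, and otherwise $\mathcal D=\{a,b\}$. Note that $J\le2S^2$. Note also that $S^4/(L+SU_a)$ increases in $S$ and decreases in $L$ and $U_a$, when these are regarded as separate variables.

**Lemma 8.** *Suppose that $Z_{\mathcal D}\le\theta J$ at the start of a block. If $b$ is present, suppose also that $\Gamma_b\in[\Gamma/2,2\Gamma]$ and $S+\overline U_b\le\theta\Gamma$. Goodness refers to a set containing $\mathcal D$.*

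*(a) $S'^2\le e^{2T}(S^2+L')$.*

*(b) If the block is good and $L'\le e^{-30T}S^2$, then $\Phi'\le e^{-(2\lambda-8\eta)T}\Phi$.*

*(c) Let $b$ be present, and call a good block loud if $L'>e^{-30T}S^2$. Among $l$ consecutive blocks satisfying the hypotheses, at least $l/22-T^{-1}\log(2\Psi_0)$ are bad or loud, where $\Psi_0$ is the initial value of $\Psi=\Phi/L$.*

**Proof.** (a) By (10) and (11), the squared displacement of $G$ within the block is at most $C(S^2+e^TL')$. Both $\Gamma_a$ and $\overline U_a$ increase by at most twice this displacement.

(b) Now $L$ and $\Gamma B_b$ are at most $e^{-29T}S^2$, and the displacement is at most $CS$. Let $f^*$ be the minimum of $F$ on the line through $G_0$ in direction $a$, attained at displacement $\xi^*$. Put $h=|\xi^*|\in[\Gamma_a,\Gamma_a/\mu]$. Projecting $G_j$ onto this line changes $F$ by at most $\sum_{d\ne a}(\Gamma_d+CS)B_d\le Ce^{-29T}S^2$. Therefore

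$$
\tfrac\mu2|G^a_j-G^a_0-\xi^*|^2\le F(G_j)-f^*+Ce^{-29T}S^2.\tag{13}
$$

In particular $B_a\le Ch+e^{-14T}S$. Also $B_d\le e^{-14T}S$ for $d\ne a$.

*Case 1: $h\le e^{-T}S$.* Then $S'\le Ce^{-(\lambda-\eta)T}S$, while $U_a$ and $L$ are multiplied by at least $e^{-(\lambda+\eta)T}$. Hence $\Phi'\le Ce^{-(2\lambda-4\eta)T}\Phi$.

*Case 2: $h>e^{-T}S$ and $U_a\ge e^{-19T}h$.* Let $m\le n_T$ be the least integer with
$$t:=\varepsilon m\ge\eta T+\tfrac1{20}\log^+(h/U_a).$$
Lemma 5(b), with $B=Ch$, shows that $\xi^*\in\mathcal R_a(m)$ for each regular particle. Use $\xi_a=\xi^*$ in (8), and use $\rho\equiv1$ outside $\mathcal D$.

In coordinate $b$, use a descent step of length $\sqrt\theta R_b(m)$ if $R_b(m)\ge C_1B_b(m)$. This does not raise $F$, because $\partial_bF$ keeps its sign at all the points involved. Otherwise use $\rho\equiv1$, which raises $F$ by at most $C\Gamma B_b$. We obtain $F(G_m)\le f^*+Ce^{-29T}S^2$.

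By (13), $|G^a_j-G^a_0-\xi^*|\le e^{-14T}S$ for all $j\ge m$ in the block. Consequently
$$S'\le Ce^{-(\lambda-\eta)(T-t)}S,\qquad U_a'\ge e^{-(\lambda+\eta)T}\max\{U_a,\,h/(2n_T)\}.$$
Since $L\le SU_a$ in this case,
$$\frac{\Phi'}{\Phi}\le2\Big(\frac{S'}S\Big)^3\frac{U_a}{U_a'}\le Cn_T\,e^{-(2\lambda-4\eta)T+3t-20(t-\eta T)}\le e^{-(2\lambda-8\eta)T}.$$

*Case 3: $h>e^{-T}S$ and $U_a<e^{-19T}h$.* Here $ce^{-T}J\le J_0\le Ce^{-19T}\Gamma_a^2$, and Lemma 7(a) applies. It gives $L'+SU_a'\ge ce^{8T}J$. Since $S'\le CS$, we have $\Phi'\le Ce^{-8T}\Phi$.

(c) Always $\Psi\ge1/2$. If $L'\le S^2$, part (a) and (10) give $\Psi'\le4e^{6T}\Psi$. If $L'>S^2$, then $\Psi'\le S'^4/L'^2\le4e^{4T}$. Thus $\Psi'\le e^{7T}\Psi$ in every block. In a good block that is not loud, (b) gives $\Psi'\le e^{-T/3}\Psi$. Multiplying these bounds gives the count. ∎

### D. One Coordinate Takes Over

Call $n$ a *launch time for $b$* if, for some $a\ne b$, we have $W_a,W_b\le A$ and
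$$\Gamma_a^2+\overline U_a^2+\overline U_b^2\le e^{33T}\Gamma_bU_b,\qquad Z_{\{a,b\}}\le\Gamma_bU_b,\qquad U_b\le\theta^4\Gamma_b.$$
By Lemma 8(a), the end of a loud block is a launch time provided that, at that time,

$$
\Gamma_b\ge\Gamma/2,\qquad\overline U_b^2+Z_{\{a,b\}}\le\Gamma_bU_b,\qquad U_b\le\theta^4\Gamma_b.\tag{14}
$$

**Lemma 9.** *Let the stopping time $n$ be a launch time for $b$. Put $\Gamma=\Gamma_b(n)$, and let $n^*$ be the first $j>n$ with $|G_j-G_n|>\theta\Gamma/2$. There is a stopping time $\vartheta\ge n$ such that*
$$P(\vartheta=\infty\mid\mathcal F_n)\ge1/K,\qquad P(n+m<\vartheta<\infty\mid\mathcal F_n)\le Ke^{-m/K}.$$
*On $\{\vartheta=\infty\}$, for $n\le j<n^*$ and $d\ne b$,*

$$
U_b(j)\ge K^{-1}e^{\varepsilon(j-n)}U_b(n),\qquad s_d(j)\le Ke^{-(\lambda_*-\eta)\varepsilon(j-n)}s_d(n).\tag{15}
$$

When $\vartheta=\infty$ we say that $b$ *sprints* from $n$. Since $U_b$ is bounded, $n^*$ is then finite.

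**Proof.** Write $L=\Gamma U_b$ and $L_0=L(n)$. By Lemma 4(b), $\sum_{d\ne b}(\Gamma_d+s_d)s_d\le KL_0$ at time $n$. Before $n^*$ we have $\Gamma_b\in[\Gamma/2,2\Gamma]$ and $\overline U_b\le\theta\Gamma$.

*Stage 1.* Let $l$ be a large integer, fixed below. During $l$ blocks, require all $\rho^{i,d}$ with $d\ne b$ to lie within $\tau$ of 1. Choose $\tau\le\tau_0(T)$ so small that the bounds of Lemmas 3(a) and 5(a) hold over this period with doubled constants.

Require also that each block end with $W_b\le A$ and be rich in the restricted sense of Lemma 6(a). Here $\mathcal P$ consists of the particles that are regular in $b$ at the start of the block and were regular in $a$ at time $n$. Given the first requirement, each block succeeds with conditional probability at least $1/2$, by Lemmas 4 and 6(a) and Markov's inequality. Stage 1 therefore has probability bounded below.

We claim that $U_b'\ge e^{33T}U_b$ in each of these blocks that starts before $n^*$. Suppose that this holds for the earlier ones. By (10), the displacement of $G^b$ from time $n$ through the current block is at most $2e^TU_b+B_b$. For $d\notin\{a,b\}$, Lemma 3(a) bounds both the displacement and $R_d$ by $Cs_d(n)$.

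By (11) at time $n$, the squared displacement of $G$ is thus at most $C(e^{33T}L+\Gamma B_b)$. By Lemma 5(a) and regularity at time $n$, the same bound holds for $R_a^2$, and hence for $\sum_{d\ne b}(\Gamma_d+R_d)R_d$. Lemma 7(b) proves the claim.

Let $n'$ be the end of Stage 1. If $n^*\le n'$, then (15) already holds with a suitable $K$. Otherwise $U_b(n')\ge U_b(n)$ and $s_d(n')\le\gamma s_d(n)$ for $d\ne b$, where $\gamma\to0$ as $l\to\infty$.

*Stage 2.* Require $\mathcal E(n',\{b\},x)$. Choose $x$, independently of $l$, so that this event has conditional probability at least $1/2$ and $e^x$ absorbs the constants below. Write $t=\varepsilon(j-n')$ and $\beta=x+\eta t$. We prove by induction on $j\in[n',n^*)$ that $Z_{\{b\}}\le\theta L$ at time $j$, and that the next step ignores every $d\ne b$.

Suppose that this holds before $j$. Lemma 7(b) applies to all completed good blocks. By (E2) and (10),

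$$
U_b(j)\ge e^{2\varepsilon(j-j')-O(\beta)}U_b(j'),\qquad n'\le j'\le j.\tag{16}
$$

Each jump of $G^b$ is at most the new value of $U_b$. By (16) and Stage 1, $G^b$ has therefore moved by at most $e^{O(\beta)}U_b(j)$ since time $n$. By (E3), the other coordinates have moved by at most $e^{O(\beta)}\sqrt{L_0}$. By (E1), (E3), and Lemma 4(b),
$$s\le e^{O(\beta)}(\sqrt{L_0}+U_b),\qquad Y_b\ge e^{-O(\beta)}U_b.$$
Using $\sqrt{L_0}\le\Gamma$ and $L_0\le e^{O(\beta)}L$, we obtain, for $d\ne b$,
$$(\Gamma_d+s)s_d\le\gamma e^{O(\beta)-\lambda_*t}\big(L_0+U_b\sqrt{L_0}\big)\le\gamma e^{O(\beta)-\lambda_*t}L.$$

Also $I_b\ge e^{-O(\beta)}L$. This is immediate if $s\le\Gamma_b/(4D)$. Otherwise the bound on $s$ forces $U_b\ge e^{-O(\beta)}\Gamma$, and it follows from $I_b=Y_b^2$.

For small $\eta$, the exponent $O(\beta)-\lambda_*t$ is at most $O(x)$. Now fix $l$ so that $\gamma$ is small enough. Then $Z_{\{b\}}\le\theta L$ and (E4) applies, which completes the induction.

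Inequalities (15) follow from (16) and (E3). Let $\vartheta$ be the first time at which a requirement is seen to fail. Its tail bound follows from (9). ∎

### E. Proof of Theorem 2

**Part (i).** Let $\mathcal D$ consist of all the coordinates. By (9), almost surely $\mathcal E(0,\mathcal D,x)$ holds for some $x$. Bad blocks thus have upper density at most $\eta$. Suppose that $G_n\to g\ne x^*$. Then $\overline U_d\to0$ for every $d$.

If no partial derivative vanishes at $g$, Lemma 7(a) applies to all late good blocks. In each of them $J_0$ is multiplied by at least $e^{8T}$, and in each late bad block by at least $e^{-2T}$. Hence $J_0\to\infty$, a contradiction.

Otherwise $D=2$, $\partial_aF(g)=0$, and $\Gamma:=|\partial_bF(g)|>0$. The hypotheses of Lemma 8 eventually hold, and so does (14), by (5). Lemma 8(c) gives infinitely many loud blocks. There are therefore infinitely many launch times with $\Gamma_b\ge\gamma$, for some rational $\gamma>0$.

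Let $H_m$ be the event that $|G_j-G_{j'}|>\theta\gamma/2$ for some $j,j'\ge m$. By Lemma 9, $P(H_m\mid\mathcal F_n)\ge1/K$ at each such launch time $n\ge m$. By Lévy's zero–one law, every $H_m$ occurs almost surely on the event that there are infinitely many such times. This contradicts the convergence of $G_n$.

**Part (ii).** We give the construction for all $D\ge2$, since it is used again in Section IV. Relabel the coordinates so that $\partial_1\partial_2F(x^*)\ne0$. Take an arbitrarily small ball about $x^*$, of radius at most 1, on which $|\partial_1\partial_2F|\ge c_0>0$.

Choose $z$ so close to $x^*$ that a sublevel set $\{F\le F(z)+c_3\}$, $c_3>0$, lies in this ball, and such that
$$\partial_2F(z)=0,\qquad\partial_1F(z)\ne0,\qquad z^3\ne(x^*)^3\ \text{ if }D\ge3.$$
This is possible because minimizing over the second coordinate leaves a strictly convex function of the first.

For a large $t_0$, put $\delta_1=e^{-\eta t_0/2}$, $\delta_2=e^{-t_0/4}$, and $\delta_d=e^{-t_0}$ for $d\ge3$. The open set of initial states is given by
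$$|X^{i,d}_0-z^d|<\delta_d,\qquad|u^{i,d}_0|<\delta_d,\qquad|X^{i,d}_0-X^{i',d}_0|>\delta_d/N\quad(i\ne i').$$
On it $W_d(0)\le K$, and $G_n$ stays in the ball. From now on, time is measured by $t=t_0+\varepsilon n$.

We work on $\mathcal E(0,\{1,2\},\eta t_0)$, for which $\beta=\eta t$. We require one more property.

- **(E5)** For each time $t$ and each $b\in\{1,2\}$, if there are at least $\lceil\sqrt t\rceil$ later launch times for $b$, then $b$ sprints from one of the first $\lceil\sqrt t\rceil$.

To estimate its probability, put $m=\lfloor t^{1/4}\rfloor$ and apply Lemma 9 at every $m$th launch time. Each attempt fails within $m$ steps with conditional probability at most $1-1/K$, and such a failure is known before the next attempt. A later failure has probability at most $Ke^{-m/K}$. Thus (E5) fails at $t$ with probability at most $2(1-1/K)^m+Kme^{-m/K}$.

Together with (9), this shows that (E1)–(E5) hold with probability tending to 1 as $t_0\to\infty$, uniformly over the initial set. The remaining argument is deterministic.

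Put $p_d=-\log s_d$. For $d=1,2$, Lemma 4(b), (5), and (E1) show that $s_d,Y_d,U_d,\overline U_d$ agree up to factors $e^{O(\eta t)}$. For $t\le t'$ we therefore have

$$
-2\omega(t'-t)\le p_d(t')-p_d(t)\le\lambda(t'-t)+O(\eta t').\tag{17}
$$

We construct times $t_j$, with $(a,b)=(1,2)$ for even $j$ and $(2,1)$ for odd $j$, such that:

- **(H1)** $p_a(t_j)\le\eta t_j$ and $t_j/(40\omega)\le p_b(t_j)\le\frac45\lambda t_j$.
- **(H2)** Every $d\ge3$ has been ignored up to $t_j$.
- **(H3)** $\Gamma_b(t_j)\le e^{-\eta t_j/10}$ and $\Gamma_a(t_j)\ge c_4^{\,j+1}$, where $c_4=\min\{c_0/8,|\partial_1F(z)|/2\}$.
- **(H4)** If $j\ge1$, then $1+1/(40\omega)\le t_j/t_{j-1}\le4$.

These hold for $j=0$. Assume them through $j$. Then $\Gamma_a(t_j)\ge c_4t_j^{-K}$, which dominates every exponentially small quantity below when $t_0$ is large.

Put $\ell=p_b(t_j)$. We work on $[t_j,4t_j]$ and write $\Delta$ for any quantity that is $O(\eta t_j)$. The number $\eta$ is chosen so that all these errors are much smaller than $t_j/\omega^2$.

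*Step 1: Which coordinates are ignored.* By (17), $U_a^2$ and $I_a$ are at least $e^{-2\lambda(t-t_j)-\Delta}$. Also $\Gamma_d+s\le e^\Delta$ as long as the coordinates $d\ge3$ have been ignored. By (E4), there is a $C_*=O(1)$ such that any $d\ne a$ with

$$
p_d(t)\ge2\lambda(t-t_j)+C_*\eta t_j\tag{18}
$$

is ignored at time $t$, and satisfies $(\Gamma_d+s_d)s_d\le\theta U_a^2/D$.

While $d\ge3$ remains ignored, (E3) gives $p_d(t)\ge\lambda_*t-\Delta$. Moreover, by (H1),

$$
\lambda_*t-2\lambda(t-t_j)\ge t_j/20\qquad\text{for }0\le t-t_j\le\ell/\lambda+t_j/100.\tag{19}
$$

By induction on the steps, all $d\ge3$ are ignored throughout this range.

*Step 2: Coordinate $a$ is optimized.* Let $t'=t_j+r$ be the first block end after $t_j$ with $p_b(t')\le2\lambda r+2C_*\eta t_j$. By (17), condition (18) holds for $b$ up to $t'$. So $b$ is ignored until then, and $p_b(t')=2\lambda r+\Delta$. By (E3) and (17), $t'$ exists and

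$$
\frac{\ell}{2\lambda-\lambda_*}-\Delta\le r\le\frac\ell\lambda+\Delta.\tag{20}
$$

Apply Lemma 8, with $b$ absent, to the blocks between $t_j$ and $t'$. Initially $\Phi\le e^\Delta$. A bad block multiplies $\Phi$ by at most $e^{4T}$, and the bad blocks have total duration at most $\Delta$. Hence

$$
\Gamma_a(t')^2+\overline U_a(t')^2\le\Phi(t')\le e^{-2\lambda r+\Delta}.\tag{21}
$$

Between $t_j$ and $t'$, the coordinates other than $a$ move by exponentially small amounts. By (21) and (A1), $G^a$ must have moved by at least $\Gamma_a(t_j)/2$. The mixed derivative has constant sign in the ball, so (H3) gives
$$\Gamma:=\Gamma_b(t')\ge c_0\Gamma_a(t_j)/4.$$
Furthermore, $G(t')$ is exponentially close to the minimizer of $F$ on the line through $G(t_j)$ in direction $a$. Thus

$$
F(G(t_j))-F(G(t'))\ge\Gamma_a(t_j)^2/4.\tag{22}
$$

*Step 3: Coordinate $b$ takes over.* Now let $b$ be present in Lemma 8, with the above $\Gamma$. At $t'$ we have $\Psi\le(S^2/L)^2\le e^\Delta$.

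Consider an interval of length $C^*\eta t_j$ after $t'$, where $C^*=O(1)$. On it, (17), (19), and (21) give
$$p_a=\lambda r+\Delta,\qquad p_b=2\lambda r+\Delta,\qquad p_d\ge2\lambda r+t_j/20-\Delta\quad(d\ge3).$$
The point $G$ moves by at most $e^{-\lambda r+\Delta}$. So the hypotheses of Lemma 8 and conditions (14) hold throughout the interval.

The bounds on $\Psi(t')$ and on the duration of bad blocks do not depend on $C^*$. For large $C^*$, Lemma 8(c) therefore gives at least $\eta t_j/T>\lceil\sqrt{t'}\rceil$ loud blocks. By (E5), $b$ sprints from a time $t''=t'+\Delta$.

*Step 4: The roles are exchanged.* Let $t_{j+1}$ be the first time after $t''$ with $p_b(t)\le\eta t$. Before $t_{j+1}$, and while the sprint lasts, all spreads are at most $e^{-\eta t_j}$. Within $[t'',4t_j]$, $G$ then moves by at most $Ct_je^{-\eta t_j}<\theta\Gamma/8$, so the sprint cannot end first. By (15) and (17),
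$$\lambda r/\omega-\Delta\le t_{j+1}-t'\le2\lambda r+\Delta.$$
During the sprint $I_b\ge e^{-2\lambda r-\Delta}$. By the bound on $p_d$ in Step 3, (E3), and (E4), the coordinates $d\ge3$ remain ignored. This is (H2).

The displacement bound and (21) give (H3) with the labels exchanged. By (20),
$$\ell\le t_{j+1}-t_j\le(2+1/\lambda)\ell+\Delta\le\min\{4\ell,2t_j\}+\Delta,$$
which gives (H4).

It remains to check (H1) for the new waiting coordinate $a$. By (17),
$$p_a(t_{j+1})\le\lambda(t_{j+1}-t_j)+\Delta\le\tfrac45\lambda t_{j+1}.$$
By (15) and (20), and since $\lambda\ge1/2$ and $\omega\ge100$,
$$p_a(t_{j+1})\ge\lambda r\Big(1+\frac{\lambda_*}\omega\Big)-\Delta
\ge\frac{\lambda(1+\lambda_*/\omega)}{\lambda+1/(8\omega)}\,\ell-\Delta
\ge\Big(1+\frac1{5\omega}\Big)\ell-\Delta.$$
On the other hand,
$$\frac{t_{j+1}}{40\omega}\le\frac{t_j+4\ell}{40\omega}+\Delta\le\Big(1+\frac1{10\omega}\Big)\ell+\Delta.$$
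Since $\ell\ge t_j/(40\omega)$, the errors are smaller than the gap between these two bounds. This proves (H1) and completes the induction.

*Step 5: The limit.* The coordinates $d\ge3$ are ignored forever. By (E3) and (4), each $G^d(t)$ converges, with error at most $e^{-t/4}$. If $D\ge3$ and $t_0$ is large, the third coordinate of the limit differs from that of $x^*$.

Let $G_\infty$ minimize $F$ on the plane where the coordinates $d\ge3$ equal these limits. The function $f(t)=F(G(t))-F(G_\infty)$ is nonincreasing. By (A1) on this plane,

$$
c|G(t)-G_\infty|^2-Ce^{-t/4}\le f(t)\le C|G(t)-G_\infty|^2+Ce^{-t/4}.\tag{23}
$$

By (A1) and (H3), $f(t_j)$ is comparable to $\Gamma_a(t_j)^2$. Together with (22), this gives

$$
c\,c_4^{\,2j+2}\le f(t_j),\qquad f(t_{j+1})\le(1-c)f(t_j).\tag{24}
$$

Hence $G_n\to G_\infty$, and $G_\infty\ne x^*$ when $D\ge3$. ∎

**Remark 10.** When $G_n$ converges, the particles follow it. Indeed $\overline U_d\to0$ on that event, so Lemma 4(a) and (b) show that $s(n)$ tends to zero in probability on it.

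Part (i) needs a large swarm. If $N\le k$, every particle is listed, and every step ignores every coordinate. Lemma 3(b) then bounds the total distance traveled by $G$ by a tight multiple of $s(0)$. Such swarms can converge prematurely in any dimension.

## IV. Rate of Convergence

With $G$ held fixed, (2) contracts geometrically in mean square. With the exact global best, the convergence can be much slower, even when the limit is optimal.

**Theorem 11.** *Assume (A1)–(A3), $D\ge2$, and $N\ge N_0$, and suppose that $\nabla^2F(x^*)$ is not diagonal. For every $\delta>0$ there is a nonempty open set of initial states from each of which, with probability at least $1-\delta$, $G_n$ has a limit $G_\infty$ and*
$$n^{-\alpha_2}\le|G_n-G_\infty|\le n^{-\alpha_1}\qquad\text{for all large }n.$$
*Here $0<\alpha_1<\alpha_2<\infty$ are deterministic. If $D=2$, then $G_\infty=x^*$.*

**Proof.** Use the event constructed in the proof of Theorem 2(ii). By (H4), for $t\in[t_j,t_{j+1}]$ and large $j$, the ratio $j/\log t$ lies between two positive constants. Since $f(t_{j+1})\le f(t)\le f(t_j)$, (24) bounds $f(t)$ above and below by negative powers of $t$. The exponential errors in (23) are negligible in comparison, and $t=t_0+\varepsilon n$. ∎

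## V. An Example

**Example 12.** Let
$$F(x)=\tfrac13\big(x_1^2+x_1x_2+x_2^2+x_3^2\big).$$
This quadratic has condition number 3 and minimizer 0. Use the inertia-weight update of Remark 1. Draw the positions independently and uniformly from $[-1,1]^3$. Let the velocities be zero, or independent and uniform on the same cube.

For every $N\ge N_0$, with positive probability $G_n$ converges to $(0,0,g)$ with $g\ne0$. If $x_3$ is deleted, premature convergence has probability zero, but with positive probability the error decays only as a power of $n$.

## VI. Further Remarks

For large social-only swarms in the range (A2), premature convergence is excluded for all smooth strongly convex costs exactly when $D\le2$. Adding particles cannot remove the obstruction in higher dimensions. The growth rate $2\omega$ in (4) and the decay rate $\lambda_*$ of an ignored coordinate do not depend on $N$, and together they force the phases to lengthen.

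The results have definite limits. They concern $c_1=0$, and (A2) excludes the customary choice $w\approx0.73$, $c_1=c_2\approx1.5$. The threshold $N_0$ given by the proof is very large, and the sizes between $k$ and $N_0$ are not treated. Theorem 2(i) identifies the limit of $G_n$ when one exists, without asserting its existence.

For uniform initialization we prove only that the probability of failure is positive. It remains open whether the swarm enters the alternating regime almost surely, and whether a cognitive term of comparable strength prevents it.

## References

[1] J. Kennedy and R. Eberhart, "Particle swarm optimization," in *Proc. IEEE Int. Conf. Neural Networks*, 1995, pp. 1942–1948.

[2] Q. Yuan and G. Yin, "Analyzing convergence and rates of convergence of particle swarm optimization algorithms using stochastic approximation methods," arXiv:1308.5369, 2013.

[3] M. Schmitt and R. Wanka, "Particle swarm optimization almost surely finds local optima," *Theoret. Comput. Sci.*, vol. 561, pp. 57–72, 2015.

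[4] F. van den Bergh and A. P. Engelbrecht, "A convergence proof for the particle swarm optimiser," *Fund. Inform.*, vol. 105, 2010.

[5] P. K. Lehre and C. Witt, "Finite first hitting time versus stochastic convergence in particle swarm optimisation," arXiv:1105.5540, 2011.

[6] M. Schmitt and R. Wanka, "Particles prefer walking along the axes: Experimental insights into the behavior of a particle swarm," arXiv:1303.6145, 2013.

[7] A. Raß, M. Schmitt, and R. Wanka, "Explanation of stagnation at points that are not local optima in particle swarm optimization by potential analysis," arXiv:1504.08241, 2015.

[8] H. Huang, J. Qiu, and K. Riedl, "On the global convergence of particle swarm optimization methods," arXiv:2201.12460, 2022.

[9] G. Borghi, H. Huang, and D. Kim, "Long-time stability and convergence of particle swarm optimization," arXiv:2607.24696, 2026.

[10] F. Hoffmann, D. Kim, and R. Teegavarapu, "From consensus-based optimization to particle swarm optimization: Convergence guarantees under drift-diffusion coupling," arXiv:2609.17002, 2026.

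[11] P. Bianchi, R.-A. Dragomir, and Y. Yesbay, "A continuous-time limit for particle swarm optimization," arXiv:2610.07373, 2026.

[12] J. Kennedy, "The particle swarm: Social adaptation of knowledge," in *Proc. IEEE Int. Conf. Evolutionary Computation*, 1997, pp. 303–308.

[13] M. E. H. Pedersen and A. J. Chipperfield, "Simplifying particle swarm optimization," *Appl. Soft Comput.*, vol. 10, pp. 618–628, 2010.

[14] S. Dharmadhikari and K. Joag-Dev, *Unimodality, Convexity, and Applications*. Academic Press, 1988.

[15] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," technical report, Univ. of California, Santa Cruz, 1986.
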